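\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Non-Convergence of Clustered Federated Learning:\\ A Cube-Root Threshold and the Price of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Clustered Federated Learning (WeCFL) alternates a $K$-means step on the models of $m$ clients with $Q$ local gradient steps. On $\beta$-smooth, strongly convex losses, each half converges on its own for every learning rate $\eta\le1/\beta$. We show that their combination need not. With two clusters, equal weights and any $Q\ge2$, the learning rate up to which convergence is guaranteed is $\Theta(m^{-1/3}/(Q\beta))$, with constants that depend only on the condition number. Above this threshold, clients can change clusters forever. This happens in dimension three, from an open set of initial centers, and for every condition number greater than one. Unequal weights make the threshold far smaller: $O(\log^2(1/(\eta\beta)))$ clients suffice for an attracting cycle, so for fixed $Q$ the safe learning rate is at most $2^{-\Omega(\sqrt m)}/\beta$. We also prove that a learning rate of order $K^{-m}/(Q\beta)$ is always safe, and that the dependence on $m$ disappears when $Q=1$.
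\end{abstract}

\section{Introduction}

Federated learning (FL) trains models on data that stay with the clients. Its basic algorithm, FedAvg \cite{mcmahan}, averages locally trained models into one. Clustered FL keeps $K$ models and must also decide which clients share each of them. Ma, Long, Zhou, Jiang and Zhang \cite{ma} proposed WeCFL, which makes this decision by one step of weighted $K$-means on the uploaded parameters in every round.

Ma et al.\ prove that the clustering objective converges, and read this as a guarantee that the clusters stabilize \cite[Theorem 6.2, Remark 6.3]{ma}. Their hypothesis is that, in every round, each client's learning rate is at most its distance from its center divided by $QU$, where $U$ bounds the gradients. This prevents that distance from growing during local training, and it can force the learning rate to zero. Their rate bound and their experiments use a constant learning rate. The natural improvement would be a stability guarantee for constant learning rates.

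Such a guarantee looks plausible for strongly convex losses. With the uploaded models frozen, the algorithm is Lloyd's method, which terminates. With the assignment frozen, it is FedAvg in each cluster, which is a contraction. We determine how far the improvement can go. The answer depends on the number of clients and, much more strongly, on the client weights that WeCFL introduced.

Our contributions are as follows.
\begin{itemize}
\item For all $K,Q\ge2$, we construct equally weighted clients on which WeCFL never stabilizes, at a learning rate of order $(m-K)^{-1/3}/(Q\beta)$.
\item We prove a matching convergence theorem for $K=2$. It assumes nothing about separation, heterogeneity or initialization.
\item With unequal weights, we construct attracting cycles at learning rate $2^{-\Omega(\sqrt{m-K})}/\beta$. No learning rate that is inverse polynomial in $m$ is safe.
\item For all $K$ and all weights, we prove convergence at a learning rate of order $K^{-m}/(Q\beta)$, and of order $1/\beta$ if $Q=1$.
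\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:view} explains the mechanism. Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:method} introduces the clients used in our examples, and Section~\ref{sec:conv} states the theorems. The appendix contains all proofs.

\section{Related Work}\label{sec:related}

\subsection{Clustered FL and its failure modes}
FeSEM \cite{long} and WeCFL \cite{ma} assign clients by parameter distance, whereas IFCA \cite{ghosh} assigns them by loss. The recovery guarantees of \cite{ghosh,harsh,werner} assume separated ground-truth clusters. Werner et al.\ \cite{werner} give examples in which several algorithms settle on a wrong clustering. Sinha and Chatterjee \cite{sinha} identify initializations under which one model never receives a client. These failures concern the quality of the limit. In our examples there is no limit, although both clusters stay populated. Lloyd's method on fixed points can be exponentially slow \cite{vattani}, but it does terminate.

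\subsection{Convergence analysis with local steps}
For smooth, strongly convex losses, deterministic FedAvg converges linearly to a fixed point \cite{malinovsky}. The work closest to ours is by Charles and Rush \cite{charles}. They observed that a composition of gradient steps need not be a gradient field, and exhibited circular FedAvg dynamics for non-convex losses. Their observation supplies the driving force in our examples. Under strong convexity this force cannot sustain motion by itself, and we quantify when reassignment lets it do so. We know of no earlier bound on this threshold in terms of the number of clients.

We borrow two further tools. Our descent inequality is the standard one for projected gradient methods on non-convex sets, as used for iterative hard thresholding \cite{blumensath}. Our weighted example uses the logarithmic-size description of a regular polygon due to Ben-Tal and Nemirovski \cite{btn}, in the factorized form of Fiorini, Rothvo\ss{} and Tiwary \cite{frt}.

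\section{An Energy Perspective for Clustered FL}\label{sec:view}

This section is informal, and no proof depends on it. Write $\eps=\eta Q\beta$. An example that keeps moving must overcome three challenges.
\begin{itemize}
\item Challenge 1: What supplies energy, when every client descends a strongly convex loss?
\item Challenge 2: What prevents the centers from reaching the fixed point of the current assignment?
\item Challenge 3: How can few clients produce many small changes?
\end{itemize}

For Challenge 1, successive local steps can see Hessians that do not commute. Their product contains a rotation of order $\eps^2$. A center that travels once around a unit loop gains energy of this order.

For Challenge 2, the rotation can push the fixed point of each assignment past the position at which another client switches. Suppose that one loop involves $S$ switches. With equal weights, each switch costs energy of order $1/m$. It is followed by a relaxation over distance $1/S$, which costs $\eps/S^2$. The total is $S/m+\eps/S\ge2\sqrt{\eps/m}$. The gain $\eps^2$ can pay for this when $\eps\gtrsim m^{-1/3}$.

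For Challenge 3, clients with tiny weights switch almost for free. Their labels can act as binary digits, many of which flip in the same round with effects that nearly cancel. A few clients can then steer the centers around a polygon with very many vertices.

\section{Problem Formulation}\label{sec:problem}

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab}
\begin{tabular}{lll}
\toprule
Component & Notation & Meaning\\
\midrule
FL & $m$, $l_i$ & Number of clients, loss of Client $i$\\
& $\lambda_i$, $\lambda_{\min}$ & Positive weights with sum one, their minimum\\
& $\eta$, $Q$ & Learning rate, number of local steps\\
& $T_i$ & Local map: the $Q$-th iterate of $I-\eta\nabla l_i$\\
\midrule
Clustering & $K$, $\Omega_k^t$ & Number of clusters, center $k$ at time $t$\\
& $\pi_t(i)$ & Cluster of Client $i$ at time $t$\\
& $X^t=(\Omega^t_{\pi_t(i)})_{i\le m}$ & Models sent to the clients\\
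\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the notation, and $|\cdot|$ denotes the Euclidean norm. We study WeCFL with exact gradients and a constant learning rate. A run starts from any assignment $\pi_0$ and any centers. Round $t$ computes
\begin{equation}\label{eq:alg}
\begin{gathered}
\omega_i=T_i\big(\Omega^t_{\pi_t(i)}\big),\qquad
\pi_{t+1}(i)\in\operatorname*{argmin}_k|\omega_i-\Omega_k^t|,\\
\Omega_k^{t+1}=\frac{\sum_{\pi_{t+1}(i)=k}\lambda_i\omega_i}{\sum_{\pi_{t+1}(i)=k}\lambda_i}.
\end{gathered}
\end{equation}
Ties are broken arbitrarily, and an empty cluster keeps its center. Neither event occurs in our examples. A run \emph{converges} if $X^t$ has a limit. The following assumption holds throughout.

\begin{assumption}\label{as}
(Smooth and strongly convex). Every loss is $\beta$-smooth and $\mu$-strongly convex, where $\kappa=\beta/\mu>1$. We call such a loss \emph{admissible}. The normalized learning rate $\eps=\eta Q\beta$ lies in $(0,1/8]$.
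\end{assumption}

We put $\delta=\eps/(2\kappa)$. Positive constants $c_\kappa,C_\kappa$ depend only on $\kappa$ and may differ between statements. Replacing $(l_i,\eta)$ by $(l_i/\beta,\eta\beta)$ does not change a run, so we take $\beta=1$ in Section~\ref{sec:method} and the appendix.

\section{Methodology}\label{sec:method}

Both examples use two kinds of clients. \emph{Anchors} carry most of the weight, never change cluster, and supply the rotation. \emph{Switchers} have quadratic losses with distant minimizers, and they change cluster as the centers turn. Anchors come in two types, whose movements along an auxiliary coordinate $y$ cancel on averaging. Moving along $y$ lets an anchor see different Hessians at different local steps. We identify $\R^2$ with $\C$ and always use the real inner product.

\begin{lemma}\label{lem:blocks}
{\rm(Building blocks).} Let $Q\ge2$, $d\ge2$, $\theta=(1-\mu)/4$ and $0\le\gamma\le\theta^2\eps^2/9$. There are $\rho\ge1-\eps$ and $d\times d$ matrices $A_\pm$ with $\|A_\pm-I\|\le\eps$ such that $a=\rho+\ii\gamma$ has modulus at most $1-\delta$, and $\bar A=(A_++A_-)/2$ acts on $\C\times\R^{d-2}$ as multiplication by $(a,\rho)$. Moreover, for every $v\in\R^d$, the following are realized by admissible $C^\infty$ losses on $\R^d\times\R$.
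\begin{enumerate}
\item[(a)] A switcher with $T(x,y)=(\rho x+v,\rho y)$.
\item[(b)] Two anchors with $T_\pm(x,y)=(A_\pm x+v,\rho y\pm M)$ for $|x|\le2$, $|y|\le1$ and some $M>0$.
\item[(c)] Two anchors with $T_\pm(Z_t,0)=(A_\pm Z_t+v+c_t,\pm M)$ for all $t$ and some $M>0$. Here $Z_t$ are any finitely many points of norm at most $2$ with pairwise distances at least $D>0$, and $c_t$ are any vectors with $|c_t|\le c_\kappa\eta D$.
\end{enumerate}
\end{lemma}

For equal weights, we use about $1/\eps$ switchers whose offsets $v$ form a regular polygon. For general weights, the labels of the switchers store the binary digits of a short description of a polygon's vertex, and the corrections $c_t$ absorb the rounding errors.

\section{Convergence Analysis}\label{sec:conv}

\begin{definition}
(Safe learning rate). Fix $\kappa$ and $Q$. Let $\eps_{\rm wt}(m,K)$ be the supremum of all $\eps_0\le1/8$ such that every run with $\eps\le\eps_0$ converges, for all dimensions, admissible losses and weights. Define $\eps_{\rm eq}(m,K)$ in the same way for equal weights.
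\end{definition}

\subsection{Convergence Analysis with Equal Weights}

\begin{theorem}\label{thm:eq}
{\rm(Perpetual reassignment).} Let $K,Q\ge2$ and $m\ge K+C_\kappa\eps^{-3}$. There are $m$ equally weighted admissible $C^\infty$ losses on $\R^3$, an initial assignment, and a nonempty open set of initial centers from which WeCFL reassigns clients infinitely often and does not converge.
\end{theorem}

\begin{theorem}\label{thm:two}
{\rm(Matching guarantee).} Let $K=2$, let the weights be arbitrary, and suppose
\[
\eps\le\min\Big\{\frac1{112\kappa^2},\ \frac{\lambda_{\min}^{1/3}}{14\kappa}\Big\}.
\]
Then every run converges. Either the assignment is eventually constant, or every client's model tends to the fixed point of the FedAvg map $\sum_i\lambda_iT_i$.
\end{theorem}

\begin{remark}
(Cube-root threshold). The two theorems give
\[
c_\kappa m^{-1/3}\le\eps_{\rm eq}(m,2)\le C_\kappa m^{-1/3}\qquad\text{for all }Q\ge2 .
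\]
\end{remark}

\subsection{Convergence Analysis with General Weights}

We call a periodic run \emph{attracting} if every run with the same initial assignment and sufficiently close initial centers makes the same assignments forever and approaches it geometrically.

\begin{theorem}\label{thm:wt}
{\rm(Cycles with few clients).} Let $K,Q\ge2$ and $m\ge K+C_\kappa\log^2(1/(\eta\beta))$. There are weights and $m$ admissible $C^\infty$ losses, in dimension at most $C_\kappa\log^2(1/(\eta\beta))$, for which WeCFL has an attracting periodic run. In two fixed coordinates, one center visits all vertices of a regular polygon inscribed in the unit circle.
\end{theorem}

\begin{theorem}\label{thm:all}
{\rm(Guarantee for all weights).} Let $K$ and the weights be arbitrary. If $Q=1$, or if $\eps\le K^{-m}/(1000\kappa^2)$, then every run converges.
\end{theorem}

\begin{remark}
(Price of weights). For $Q=1$ both safe learning rates equal the maximum value $1/8$. For $K,Q\ge2$ and $m>K$,
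\[
\frac{K^{-m}}{1000\kappa^2}\le\eps_{\rm wt}(m,K)\le Q\,2^{-c_\kappa\sqrt{m-K}} .
\]
Theorem~\ref{thm:two} shows that, for $K=2$, such cycles require very uneven weights.
\end{remark}

\begin{remark}
(Bounded gradients). Ma et al.\ assume convex, smooth losses with gradients bounded by $U$. Our runs, including their local iterates, stay in a bounded set. The infimal convolution of $l_i$ with $U|\cdot|$ is convex, $\beta$-smooth and $U$-Lipschitz, and for large $U$ it agrees with $l_i$ on that set. Rescaling $l(\omega)$ to $s^2l(\omega/s)$ then makes $U$ any positive number. Hence no constant learning rate depending only on $\beta,U,Q,K$ guarantees stable clusters under their assumptions. This does not contradict their theorems, which use a state-dependent learning rate. Our clients are also strongly heterogeneous, so the examples do not address guarantees that assume a small clusterability measure $B$.
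\end{remark}

\section{Conclusion}

With a single local step, WeCFL converges at a learning rate independent of the number of clients. With two or more steps and two equally weighted clusterings of clients, that is, $K=2$ and $\lambda_i=1/m$, the safe normalized learning rate has exact order $m^{-1/3}$. Arbitrary weights reduce it below every inverse polynomial. We have not proved that the exponent $1/3$ is also sufficient for $K\ge3$. We also leave open the gap between $\sqrt m$ and $m$ in the weighted exponent, and the optimal dependence on $\kappa$.

\appendix
\section{Proof of Convergence Analysis}

For tuples $X=(x_i)$ and $Y=(y_i)$ of models, let $\ip XY=\sum_i\lambda_i\ip{x_i}{y_i}$, with norm $\|\cdot\|$. Write $TX=(T_ix_i)$, $G_i=I-T_i$ and $G=I-T$. Let $P_t$ be the orthogonal projection onto the tuples that are constant on the clusters of $\pi_t$. Then
\[
X^{t+1}=P_{t+1}TX^t .
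\]
Put $\Delta_t=X^{t+1}-X^t$ and $d_t=\|\Delta_t\|$.

A gradient step is $(1-\eta\mu)$-Lipschitz, and $(1-\eta\mu)^Q\le e^{-\eps/\kappa}\le1-\delta$. So $T$ is a $(1-\delta)$-contraction. It follows that $X^t$ is bounded, and that a run converges if its assignment is eventually constant. If $x^q$ denotes the $q$-th local iterate from $x$, then $G_i(x)=\eta\sum_{q<Q}\nabla l_i(x^q)$. Hence $G_i$ is $\eps$-Lipschitz.

\subsection{Proof of Lemma \ref{lem:blocks}}

We first show that a single loss can imitate a different loss at each local step.

\begin{lemma}\label{lem:glue}
Let $h\in[\mu+\theta,1-\theta]$ and $\rho=(1-\eta h)^Q$. Let $\varphi_0,\dots,\varphi_{Q-1}$ be $C^\infty$ functions on $\R^d$ whose Hessians have spectra in $[\mu+\theta/2,1-\theta/2]$. Whenever $|M|$ is large enough, some admissible $C^\infty$ loss has the local map
\[
T(x,y)=\big((I-\eta\nabla\varphi_{Q-1})\circ\dots\circ(I-\eta\nabla\varphi_0)(x),\ \rho y+M\big)
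\]
for $|x|\le2$ and $|y|\le1$.
\end{lemma}

\begin{proof}
Put $\psi_q=\varphi_q-h|x|^2/2$. For $|x|\ge1$ we have $\psi_q=O(|x|^2)$ and $\nabla\psi_q=O(|x|)$. Choose $R>2$ larger than the norm of every partial composition on $|x|\le2$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $L\ge1$ set $\xi(x)=\chi(L^{-1}\log(|x|/R))$, with $\xi(0)=1$. Then $\xi$ has compact support, $\nabla\xi=O(1/(L|x|))$ and $\nabla^2\xi=O(1/(L|x|^2))$.

The numbers $t_q=(1-(1-\eta h)^q)/(1-\rho)$ are distinct. Choose smooth $\chi_q:\R\to[0,1]$ with disjoint compact supports and $\chi_q=1$ near $t_q$. Define
\[
l(x,y)=\frac h2|x|^2+\frac h2\Big(y-\frac M{1-\rho}\Big)^2+\xi(x)\sum_{q<Q}\chi_q(y/M)\,\psi_q(x).
\]
The terms of $\nabla^2l$ in which no cutoff is differentiated form a block diagonal matrix. Its blocks are $h$ and a convex combination of $hI$ and one $\nabla^2\varphi_q$. The terms that differentiate $\xi$ but no $\chi_q$ are uniformly $O(1/L)$. For fixed $L$, all remaining terms are uniformly $O(1/|M|)$. So $l$ is admissible if we take first $L$ and then $|M|$ large.

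Let $y^q=(1-\eta h)^qy+Mt_q$. Since $|y^q/M-t_q|\le1/|M|$, for large $|M|$ the loss equals $\varphi_q(x)+\frac h2(y-\frac M{1-\rho})^2$ near every point $(x,y^q)$ with $|x|<R$. By induction, the $q$-th local iterate has last coordinate $y^q$, and the next step applies $I-\eta\nabla\varphi_q$ to $x$. Finally $y^Q=\rho y+M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Let $S_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $S_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $S_2S_1$ is multiplication by $\ii$. Let $Q_1=\lfloor Q/2\rfloor$, $Q_2=Q-Q_1$, $\bar h=(1+\mu)/2$ and $s\in[0,\theta]$. On $\C$, use the Hessian $\bar hI\mp sS_1$ for the first $Q_1$ steps and $\bar hI\mp sS_2$ for the other $Q_2$. These have spectra in $[\mu+\theta,1-\theta]$. The product of the step matrices is
\[
A_\pm=(\alpha_2I\pm\gamma_2S_2)(\alpha_1I\pm\gamma_1S_1),\qquad \alpha_j\pm\gamma_j=(1-\eta\bar h\pm\eta s)^{Q_j}.
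\]
The average of $A_+$ and $A_-$ is $\alpha_1\alpha_2+\ii\gamma_1\gamma_2$. The mean value theorem gives $\gamma_j\ge Q_j\eta s(1-\eta)^{Q_j}$. Since $Q_1Q_2\ge2Q^2/9$ and $(1-\eta)^Q\ge1/2$, we get $\gamma_1\gamma_2\ge s^2\eps^2/9$. As $\gamma_1\gamma_2=0$ at $s=0$, some $s\in[0,\theta]$ gives $\gamma_1\gamma_2=\gamma$.

Put $\rho=\alpha_1\alpha_2$. It lies between $(1-\eta\bar h-\eta s)^Q$ and $(1-\eta\bar h+\eta s)^Q$, so $\rho=(1-\eta h)^Q\ge1-\eps$ for some $h\in[\mu+\theta,1-\theta]$. Use the Hessian $hI$ on $\R^{d-2}$. Each step matrix has norm at most $1-\eta\mu$ and is within $\eta$ of $I$. Hence $|a|\le1-\delta$ and $\|A_\pm-I\|\le\eps$.

For (a), take $l(\omega)=\frac h2|\omega-(v,0)/(1-\rho)|^2$.

For (b), fix a sign and let $\varphi_q$ be the quadratic forms with the Hessians above. Let $J$ be the product of the last $Q-1$ step matrices, so $\|J^{-1}\|\le2$. Subtract $\eta^{-1}\ip{J^{-1}v}x$ from $\varphi_0$ and apply Lemma~\ref{lem:glue} with $\pm M$, using the same large $M$ for both signs.

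For (c), also subtract from $\varphi_0$ the function
\[
\eta^{-1}\sum_t\chi_*(|x-Z_t|/D)\,\ip{J^{-1}c_t}{x-Z_t},
\]
where $\chi_*$ is a fixed smooth function that equals $1$ near $0$ and vanishes on $[1/3,\infty)$. The summands have disjoint supports. The Hessian of this function therefore has norm $O(\max_t|c_t|/(\eta D))$ with an absolute constant, which is at most $\theta/2$ for small $c_\kappa$. Its gradient at $Z_t$ is $\eta^{-1}J^{-1}c_t$, so the output at $Z_t$ changes by $c_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eq}}

First let $K=2$. Apply Lemma~\ref{lem:blocks} with $d=2$ and $\gamma=\theta^2\eps^2/9$. Put $\alpha=1-|a|\in[\delta,\eps]$. Let $N$ be the least integer with $N\ge2000/(\theta^2\eps)$ and $N\equiv m\pmod 4$. Put
\[
\nu=N/m,\qquad V=\alpha/(4\nu),\qquad n_0=(m-N)/2 .
\]
If $m\ge C_\kappa\eps^{-3}$ with $C_\kappa$ large, then
\begin{equation}\label{eq:par}
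n_0\ge m/4,\qquad V\ge3N,\qquad V\ge32/\alpha .
\end{equation}
Take $N$ switchers with offsets $V\zeta^j$, where $\zeta=e^{2\pi\ii/N}$ and $0\le j<N$. Give each cluster $n_0$ anchors from Lemma~\ref{lem:blocks}(b) with $v=0$, half of each sign.

Write $\Omega_k=(x_k,y_k)\in\C\times\R$, $z=x_1-x_2$ and $u=z/|z|$. Fix $y_0\in(0,1]$ with $32(M+2)y_0/\alpha\le\alpha/128$. Let $\mathcal U$ be the set of states in which all anchors are in their original clusters and
\[
|x_k|\le1,\qquad |y_k|\le y_0,\qquad |x_1+x_2|\le1/V,\qquad |z|\ge\alpha/16 .
\]
These inequalities hold on a neighborhood of $x_1=-x_2=1/2$, $y_1=y_2=0$.

\begin{lemma}\label{lem:inv}
A round maps $\mathcal U$ into itself. If $W$ is the sum of $\zeta^j$ over the switchers that the round assigns to Cluster 1, then
\begin{equation}\label{eq:W}
|W-Nu/\pi|\le8 .
\end{equation}
\end{lemma}

\begin{proof}
Let $c=(x_1+x_2)/2$. By \eqref{eq:par}, $|c|\le\alpha/64\le|z|/4$. An upload $(x,y)$ goes to Cluster 1 if
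\[
\ip{x-c}u+\Big(y-\frac{y_1+y_2}2\Big)\frac{y_1-y_2}{|z|}
\]
is positive, and to Cluster 2 if it is negative. By the choice of $y_0$, the second term has absolute value at most $\alpha/128\le|z|/8$. For an anchor of Cluster 1, the first term is at least $|z|/2-\eps|x_1|>|z|/4$, because $|x_1|\le3|z|/4$. So this anchor stays, and by symmetry so do those of Cluster 2.

For Switcher $j$, the expression is within $3$ of $V\ip{\zeta^j}u$. Since $V\ge3N$, the sign of $\ip{\zeta^j}u$ decides its cluster unless $|\ip{\zeta^j}u|\le1/N$. At most two values of $j$ are exceptional, and the argument below allows any assignment of them. The function $\vartheta\mapsto e^{\ii\vartheta}\mathbf 1\{\ip{e^{\ii\vartheta}}u>0\}$ has integral $2u$ and total variation $\pi+2$ on the circle. Comparing with its Riemann sum gives $|W-Nu/\pi|\le\pi+4$, which proves \eqref{eq:W}. In particular $\ip Wu\ge N/4$.

Let $n_k\in[n_0,n_0+N]$ be the new cluster sizes. Let $S_k$ be the sum of the old $x$-coordinates of the models of the switchers now in Cluster $k$, so $|S_k|\le n_k-n_0$. Since $\sum_j\zeta^j=0$, the new centers satisfy
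\begin{equation}\label{eq:upd}
n_1x_1^+=n_0ax_1+\rho S_1+VW,\qquad n_2x_2^+=n_0ax_2+\rho S_2-VW .
\end{equation}
We check the four inequalities. First, $|x_k^+|\le|a|+4\nu V=1$. Second, the terms $\pm M$ cancel in each cluster, so $|y_k^+|\le y_0$. Third,
\[
\tfrac m2(x_1^++x_2^+)=n_0a(x_1+x_2)+\rho(S_1+S_2)-\tfrac{n_1-n_2}2(x_1^+-x_2^+),
\]
so $|x_1^++x_2^+|\le|a|/V+4\nu=1/V$. Fourth, $\ip{ax_1}u\ge\rho|z|/2-|c|\ge0$, and similarly $\ip{ax_2}u\le0$. Therefore
\begin{equation}\label{eq:sep}
\ip{x_1^+}u\ge\frac{VN/4-N}m\ge\frac{V\nu}8=\frac\alpha{32},\qquad \ip{x_2^+}u\le-\frac\alpha{32},
\end{equation}
and $|x_1^+-x_2^+|\ge\alpha/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Start in $\mathcal U$ and suppose that the assignment is eventually constant. Then the centers converge. By \eqref{eq:upd}, their limits satisfy
\[
\frac zW=V\sum_{k=1}^2\frac1{n_k(1-\rho)-\ii\gamma n_0}.
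\]
Each summand has positive real part, and the ratio of its imaginary part to its real part is at least $\gamma/(4\eps)=\theta^2\eps/36$. The same then holds for $z/W$. But \eqref{eq:W} passes to the limit and bounds this ratio by $8/(N/4)\le32\theta^2\eps/2000$. This is a contradiction.

So reassignments occur infinitely often. Since $\ip{x_1}u>0>\ip{x_2}u$, inequality \eqref{eq:sep} shows that each one moves a client's model by at least $\alpha/32$. Hence $X^t$ does not converge.

For $K>2$, use this example with $m-K+2$ clients. Add $K-2$ clients with isotropic quadratic losses, each alone in a cluster that starts near its minimizer. Place the minimizers far from each other and from the bounded set of centers and uploads arising in $\mathcal U$. The added clusters then never exchange clients with any other.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

The next lemma says that, near any reference point, $G$ is a gradient field up to an error of second order in $\eps$.

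\begin{lemma}\label{lem:pot}
For every tuple $Y$ there is a continuous function $\Phi_Y$, bounded below, such that for all $X,X'$,
\begin{equation}\label{eq:pot}
\begin{split}
\Phi_Y(X')-\Phi_Y(X)\le{}&\ip{G(X)}{X'-X}+\tfrac\eps2\|X'-X\|^2\\
&+\tfrac{\eps^2}2\|X-Y\|\,\|X'-X\| .
\end{split}
\end{equation}
Along every run, $\ip{G(X^t)}{\Delta_t}\le-d_t^2/2$ and
\begin{equation}\label{eq:desc}
\Phi_Y(X^{t+1})-\Phi_Y(X^t)\le-\tfrac14d_t^2+\tfrac{\eps^2}2\|X^t-Y\|\,d_t .
\end{equation}
If $Q=1$, the terms containing $\eps^2$ can be omitted.
\end{lemma}

\begin{proof}
Let $y_i^q$ be the local iterates of Client $i$ from $y_i$. Define
\[
\phi_i(x)=\eta\sum_{q<Q}l_i(x+y_i^q-y_i),\qquad\Phi_Y(X)=\sum_i\lambda_i\phi_i(x_i).
\]
Each $\phi_i$ is $\eps$-smooth and bounded below. Gradient steps are nonexpansive, so
\[
|x^q-(x+y_i^q-y_i)|=\eta\Big|\sum_{p<q}\big(\nabla l_i(x^p)-\nabla l_i(y_i^p)\big)\Big|\le q\eta|x-y_i| .
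\]
Thus $|\nabla\phi_i(x)-G_i(x)|\le\frac12\eta^2Q(Q-1)|x-y_i|$. Smoothness and the Cauchy--Schwarz inequality give \eqref{eq:pot}.

Neither reassignment nor averaging increases the weighted squared distance from the uploads to their centers. So $\|G(X^t)+\Delta_t\|=\|X^{t+1}-TX^t\|\le\|G(X^t)\|$. Squaring gives $\ip{G(X^t)}{\Delta_t}\le-d_t^2/2$, and \eqref{eq:desc} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We may assume that reassignments occur infinitely often. Let $x^\circ$ be the fixed point of the contraction $\bar T=\sum_i\lambda_iT_i$, and let $Y=(x^\circ,\dots,x^\circ)$. We show that $r_t=\|X^t-Y\|$ tends to zero.

Let $\bar x_t$ be the weighted mean of the entries of $X^t$, and let $\sigma_t=\|X^t-(\bar x_t,\dots,\bar x_t)\|$. Averaging within clusters preserves the mean, so $\bar x_{t+1}=\bar x_t-\sum_i\lambda_iG_i(x_i^t)$. This is within $\eps\sigma_t$ of $\bar T\bar x_t$. Hence $\delta|\bar x_t-x^\circ|\le|\bar x_t-\bar T\bar x_t|\le d_t+\eps\sigma_t$, and
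\begin{equation}\label{eq:r}
r_t\le|\bar x_t-x^\circ|+\sigma_t\le d_t/\delta+3\kappa\sigma_t .
\end{equation}

Suppose that a client changes cluster in round $s$. Its new center is a mean of points on the other side of the bisector of the old centers. Its model therefore moves by at least $|\Omega_1^s-\Omega_2^s|/2\ge\sigma_s$. This gives
\begin{equation}\label{eq:jump}
\sigma_s\le d_s/\sqrt{\lambda_{\min}},
\end{equation}
which is trivial if the old centers coincide.

Let $s'$ be the next round with a reassignment. Put $\ell=\sum_{s\le t<s'}d_t$ and $E=\sum_{s\le t<s'}d_t^2$. For $s<t<s'$ we have $P_{t+1}=P_t$, so $d_t\le(1-\delta)d_{t-1}$. Consequently
\[
\ell^2\le2\sum_{s\le t<s'}d_t\sum_{t\le t'<s'}d_{t'}\le2E/\delta .
\]
On this block of rounds, $\sigma_t\le\sigma_s+\ell\le\sqrt{E/\lambda_{\min}}+\ell$. By \eqref{eq:r} and the hypothesis on $\eps$,
\begin{align*}
\eps^2\sum_{s\le t<s'}r_td_t
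&\le\eps^2E\Big(\frac{1+6\kappa}\delta+3\kappa\sqrt{\frac2{\lambda_{\min}\delta}}\Big)\\
&\le E\Big(14\kappa^2\eps+\frac{6(\kappa\eps)^{3/2}}{\sqrt{\lambda_{\min}}}\Big)\le\frac E4 .
\end{align*}
By \eqref{eq:desc}, $\Phi_Y$ decreases by at least $E/8$ over the block. Summing over blocks gives $\sum_td_t^2<\infty$, and then $\sum_tr_td_t<\infty$. Since $|r_{t+1}^2-r_t^2|\le2r_td_t+d_t^2$, the sequence $r_t$ converges. By \eqref{eq:r} and \eqref{eq:jump}, it tends to zero along the reassignment rounds. So its limit is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wt}}

The following lemma is the folding factorization of \cite{btn,frt}. We include its proof because we need the norm bounds.

\begin{lemma}\label{lem:fold}
Let $N=2^n\ge4$ and $z_t=e^{(2t+1)\pi\ii/N}$ for $t\in\mathbb Z/N\mathbb Z$. There are $u_t\in[0,1]^{2n}$ and $w_t\in[0,\infty)^{2n}$ with $\sum_jw_{t,j}\le8$ such that
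\begin{equation}\label{eq:fold}
\ip{z_{t'}}{z_t}+\ip{u_{t'}}{w_t}=1\qquad\text{for all }t,t' .
\end{equation}
In particular, $u_{t,j}w_{t,j}=0$ for all $t,j$.
\end{lemma}

\begin{proof}
Let $\vartheta_t^0\in(0,2\pi)$ be the argument of $z_t$. For $r=1,\dots,n$ put
\[
\phi_r=2\pi/2^r,\qquad f_{t,r}=\sin(\vartheta_t^{r-1}-\phi_r),\qquad \vartheta_t^r=\phi_r-|\vartheta_t^{r-1}-\phi_r| .
\]
By induction, $\vartheta_t^r$ is an odd multiple of $\pi/N$ in $(0,\phi_r)$. So $\vartheta_t^n=\pi/N$ for every $t$. Writing $f^\pm=\max\{\pm f,0\}$, the addition formula gives
\begin{align*}
\cos(\vartheta_{t'}^r-\vartheta_t^r)-\cos(\vartheta_{t'}^{r-1}-\vartheta_t^{r-1})
&=|f_{t',r}f_{t,r}|-f_{t',r}f_{t,r}\\
&=2(f_{t',r}^+f_{t,r}^-+f_{t',r}^-f_{t,r}^+).
\end{align*}
Sum over $r$ and take $u_t=(f_{t,r}^+,f_{t,r}^-)_r$ and $w_t=2(f_{t,r}^-,f_{t,r}^+)_r$. Finally, $\sum_r|f_{t,r}|\le\sum_r\min\{1,\phi_r\}<4$.
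\end{proof}

We now encode this factorization in signs. In this subsection, $O(\cdot)$ hides absolute constants.

\begin{lemma}\label{lem:code}
Let $N=2^n\ge4$, $\tau=N^{-3}$, $m_0=12n^2$ and $0<b\le1$. There are sign vectors $s(t)\in\{\pm1\}^{m_0}$ and vectors $Z_t,g_1,\dots,g_{m_0},v$ in $\C\times\R^{2n+m_0}$ such that, for all $t\in\mathbb Z/N\mathbb Z$:
\begin{enumerate}
\item[(i)] $Z_t$ has first component $z_t$, and its second component has norm $O(n\tau)$;
\item[(ii)] $s_i(t)\ip{g_i}{Z_t}\ge\tau^2$ for every $i$;
\item[(iii)] $v+\sum_is_i(t)g_i=(bz_t,0)+O(n\tau)$;
\item[(iv)] $\ip v{Z_t}\ge-3b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\Gamma:\R^{2n}\to\C$ by $\Gamma u=-\ip u{w_0}z_0-\ip u{w_{N/4}}z_{N/4}$. Then $\|\Gamma\|\le12$. Since $z_0$ and $z_{N/4}$ are orthonormal, \eqref{eq:fold} gives $\Gamma(u_t-u_0)=z_t-z_0$. By \eqref{eq:fold} again, $\xi_t=-w_t-\Gamma^{\top}z_t$ is orthogonal to every $u_{t'}-u_0$. Also $|\xi_t|\le20$.

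Let $\Pi$ be the orthogonal projection onto the complement of the span of these differences, and put $\Lambda u=(\Gamma u,\tau^{-1}\Pi u)$. Then
\begin{equation}\label{eq:Lam}
\Lambda(u_t-u_0)=(z_t-z_0,0),\qquad\ip{\Lambda u}{(z_t,\tau\xi_t)}=-\ip u{w_t}\quad\text{for all }u .
\end{equation}

Round $u_{t,j}$ down to $\hat u_{t,j}=\sum_{p=1}^{6n}2^{-p}\sigma_{j,p}(t)$ with digits $\sigma_{j,p}(t)\in\{0,1\}$. The error is at most $2^{-6n}=\tau^2$. There are $m_0$ pairs $i=(j,p)$. With $e_j,e_i$ the standard basis vectors of $\R^{2n},\R^{m_0}$, define
\begin{gather*}
s_i(t)=2\sigma_{j,p}(t)-1,\qquad Z_t=(z_t,\tau\xi_t,\tau s(t)),\qquad g_i=(b2^{-p-1}\Lambda e_j,\ \tau e_i),\\
v=b\Big((z_0,0)-\Lambda u_0+\frac{1-\tau^2}2\Lambda\mathbf 1,\ 0\Big).
\end{gather*}
Property (i) is immediate. By \eqref{eq:Lam}, $\ip{g_i}{Z_t}=-b2^{-p-1}w_{t,j}+\tau^2s_i(t)$. If $s_i(t)=-1$, this is at most $-\tau^2$. If $s_i(t)=1$, then $u_{t,j}>0$, so $w_{t,j}=0$ and it equals $\tau^2$. This proves (ii). Next,
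\[
v+\sum_is_i(t)g_i=\big(b(z_t,0)+b\Lambda(\hat u_t-u_t),\ \tau s(t)\big).
\]
Since $\|\Lambda\|=O(1/\tau)$ and $|\hat u_t-u_t|\le\sqrt{2n}\,\tau^2$, this proves (iii). Finally, \eqref{eq:fold} and \eqref{eq:Lam} give
\[
\ip v{Z_t}=b\Big(1-\frac{1-\tau^2}2\sum_jw_{t,j}\Big)\ge-3b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wt}]
First let $K=2$. Let $N=2^n$ be the least power of two above $C_\kappa/\eta^2$, where $C_\kappa$ is large. Then $\gamma=\sin(2\pi/N)$ is allowed in Lemma~\ref{lem:blocks}, which we apply with $d=2+2n+12n^2$. Since $\delta\le1-\rho\le\eps$, the number $b=\cos(2\pi/N)-\rho$ lies in $(0,\eps]$. These choices give
\begin{equation}\label{eq:rot}
(a+b)z_t=e^{2\pi\ii/N}z_t=z_{t+1}.
\end{equation}
Apply Lemma~\ref{lem:code} and put $\nu=m_0\tau^3\le1/4$. Define $c_t$ by the equation
\begin{equation}\label{eq:ct}
Z_{t+1}=(1-\nu)(\bar AZ_t+c_t)+v+\sum_is_i(t)g_i+\tau^3\rho\ip{s(t)}{s(t-1)}Z_t .
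\end{equation}
By (i), (iii) and \eqref{eq:rot}, $|c_t|=O(nN^{-3})$. The points $Z_t$ are at least $D=1/N$ apart, and $\eta D\ge N^{-2}$. For large $N$ we thus have $|c_t|\le c_\kappa\eta D$, and also $1\le|Z_t|^2\le2$. So Lemma~\ref{lem:blocks}(c) applies.

\emph{The clients.} Take its two anchors with offset $v/(1-\nu)$, each of weight $(1-\nu)/4$. For $i\le m_0$, take a switcher with offset $g_i/\tau^3$ and weight $\tau^3/2$. For each of these clients, with loss $l(\omega)$, add a \emph{mirror} of the same weight with loss $l(-\omega)$. There are $24n^2+4$ clients, and their weights sum to one.

\emph{The periodic run.} At time $t$, let $\Omega_1=(Z_t,0)=-\Omega_2$. Put the two original anchors in Cluster 1. Put Switcher $i$ in Cluster 1 if $s_i(t-1)=1$ and in Cluster 2 otherwise. Put every mirror in the cluster opposite to its original. We check that one round produces the state of time $t+1$.

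A mirror uploads the negative of what its original uploads. An upload is assigned by the sign of its inner product with $(Z_t,0)$. For an original anchor, (iv) bounds this inner product below by
\[
(1-\eps)|Z_t|^2-\frac{3\eps}{1-\nu}-2|c_t|\ge\frac38-2|c_t|>0 .
\]
Switcher $i$ uploads $\omega_i=(\rho s_i(t-1)Z_t+g_i/\tau^3,0)$, and (ii) gives
\[
s_i(t)\ip{\omega_i}{(Z_t,0)}\ge1/\tau-2>0 .
\]
So the new assignment is the required one. Cluster 1 has weight $1/2$, and it receives the upload $s_i(t)\omega_i$ from the $i$-th pair of switchers. The terms $\pm M$ of its anchors cancel, and the remaining coordinates of its mean are the right side of \eqref{eq:ct}. Its new center is therefore $(Z_{t+1},0)$. By symmetry, the other center is the negative of this.

\emph{Attraction.} One period involves finitely many assignment inequalities, and all are strict. By continuity, there is $r>0$ such that a state with the assignment of time $t$, whose tuple is within $r$ of $X^t$, makes the same next assignment. Both tuples are then updated by the contraction $P_{t+1}T$. Their distance shrinks by the factor $1-\delta$, and induction shows that the run is attracting.

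For $K>2$, add distant singleton clusters as in the proof of Theorem~\ref{thm:eq} and renormalize the weights. To reach exactly $m$ clients, split one client into identical copies with the same total weight. Since $n\le C_\kappa\log(1/\eta)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
If $Q=1$, Lemma~\ref{lem:pot} gives $\sum_td_t^2<\infty$. The tuple $X^t$ is within $d_t/\delta$ of the fixed point of $P_{t+1}T$. There are finitely many such fixed points and $d_t\to0$, so $X^t$ converges to one of them.

Now let $\eps\le K^{-m}/(1000\kappa^2)$, and suppose that a run does not converge. Its set of limit points is compact and has diameter $D>0$. Choose limit points $Y,Y'$ at distance $D$, and put $\Phi=\Phi_Y$. We consider only times so late that $\|X^t-Y\|\le2D$. Call round $t$ \emph{slow} if $d_t\le8\eps^2D$. For every other round, \eqref{eq:desc} gives
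\begin{equation}\label{eq:fast}
\Phi(X^{t+1})-\Phi(X^t)\le-\eps^2Dd_t .
\end{equation}

Let $t\le t'$ be slow rounds with $\pi_{t+1}=\pi_{t'+1}$. Both rounds apply the same contraction, so
\[
\|X^{t'+1}-X^{t+1}\|\le\|X^{t'}-X^t\|\le(d_t+d_{t'})/\delta\le32\kappa\eps D .
\]
Hence $h=\|X^{t'+1}-X^t\|\le33\kappa\eps D$. The vector $G(X^t)+\Delta_t=X^{t+1}-TX^t$ is orthogonal to the range of $P_{t+1}$, which contains $X^{t'+1}-X^{t+1}$. Therefore
\begin{align*}
\ip{G(X^t)}{X^{t'+1}-X^t}&=\ip{G(X^t)}{\Delta_t}-\ip{\Delta_t}{X^{t'+1}-X^{t+1}}\\
&\le256\kappa\eps^3D^2 .
\end{align*}
By \eqref{eq:pot},
\begin{equation}\label{eq:slow}
\begin{split}
\Phi(X^{t'+1})-\Phi(X^t)+\eps^2Dh&\le256\kappa\eps^3D^2+2\eps^2Dh+\tfrac\eps2h^2\\
&\le900\kappa^2\eps^3D^2 .
\end{split}
\end{equation}

Fix late times $s<s'$ and scan the rounds $s,\dots,s'-1$ in order. On reaching a slow round $t$, let $t'$ be the last slow round before $s'$ with $\pi_{t'+1}=\pi_{t+1}$. Treat $t,\dots,t'$ as one segment and resume at $t'+1$. Different segments have different assignments $\pi_{t+1}$, so there are at most $K^m$ segments. Apply \eqref{eq:slow} to the segments and \eqref{eq:fast} to the other rounds. The triangle inequality gives
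\[
\Phi(X^{s'})-\Phi(X^s)\le-\eps^2D\|X^{s'}-X^s\|+0.9\,\eps^2D^2 .
\]
Letting $X^s\to Y$ and $X^{s'}\to Y'$ along suitable times yields $\Phi(Y')<\Phi(Y)$. Letting $X^s\to Y'$ and $X^{s'}\to Y$ yields the opposite inequality. This contradiction proves the theorem.
\end{proof}

\end{document}
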